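# The Critical Ridge for Feature Screening via Gaussian Kernel Canonical Correlation Analysis on an Interval

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feature screening by kernel canonical correlation analysis (KCCA-SIS) depends on a ridge parameter $\epsilon_n$, and the guarantees of Liu, Lee and Zhao (2016) need $\epsilon_n\gg n^{-1/3}$. In this paper we determine how small the ridge can be for the Gaussian kernel. We consider a scalar response and $p=e^{o(n)}$ predictors on an interval, with bounded predictor–response densities, marginal densities bounded below, and bandwidths of constant order. Let $k_*=(n^3/p)^{1/4}$ if $p\le n$, and $k_*=\{(n/\log p)\log(n/\log p)\}^{1/2}$ if $p>n$. If $\epsilon_n\to0$ and $\log(1/\epsilon_n)=o(k_*\log k_*)$, all $p$ statistics are asymptotically bracketed by population correlations between polynomials. This gives sure screening when those correlations are of constant size. The condition cannot be weakened. For independent variables, the largest statistic tends to zero only if the condition holds, and it tends to one if $\log(1/\epsilon_n)\gg k_*\log k_*$. For a single predictor, the critical order of $\log(1/\epsilon_n)$ is thus $n^{3/4}\log n$.

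## 1. Introduction

When the number of predictors $p$ far exceeds the sample size $n$, an analysis often begins by discarding predictors that show little marginal dependence on the response. Fan and Lv (2008) measured this dependence by Pearson correlation, and Li, Zhong and Zhu (2012) by distance correlation. Liu, Lee and Zhao (2016) proposed KCCA-SIS, which uses the first kernel canonical correlation (Bach and Jordan, 2002). They take Gaussian kernels, set each bandwidth from the mean pairwise distance, and use one ridge $\epsilon_n$ for all predictors. Since these bandwidths do not shrink, the ridge alone decides how fine a dependence the method can see.

Their concentration theorem requires $n\epsilon_n^3\to\infty$, as does the consistency theorem of Fukumizu, Bach and Gretton (2007). Later rates for kernel CCA, such as those of Fan and Lian (2016), also concern polynomially small ridges. This is a severe restriction for a Gaussian kernel of fixed bandwidth, whose approximation error for functions of finite smoothness decays only logarithmically (Smale and Zhou, 2003).

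In regression, exponentially small ridges have been justified by Dommel and Pichler (2024), Dommel and Lakshmanan (2025), and Lin and Reimherr (2025). On an interval, the ridge $k^{-k}$ acts like a restriction to polynomials of degree $k$. The usual argument compares the empirical covariance operator with the population one. For $p$ predictors it reaches $k\approx\{n/\log(np)\}^{1/2}$, which is the familiar square-root barrier of polynomial least squares (Cohen, Davenport and Leviatan, 2013). We know of no earlier result that locates the point at which Gaussian KCCA itself breaks down.

In this paper we locate that point for every $p=e^{o(n)}$. We assume scalar variables on an interval, bounded predictor–response densities, marginal densities bounded below, and bandwidths of constant order. The critical degree is $k_*$, which exceeds the square-root barrier by a power of $n$ when $p\le n^{1-c}$.

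The reason can be described informally. When $k\gg\sqrt n$, a polynomial of degree $k$ can single out any one of about $k^2/n$ observations near an endpoint. This is harmless until the *same* observation can be singled out in both a predictor and the response. The expected number of such coincidences is about $p(k^2/n)^2/n$, which equals one at $k=(n^3/p)^{1/4}$. For larger $p$, a whole group of extreme observations has to coincide.

For equally spaced nodes, the loss of control near the endpoints is known from Coppersmith and Rivlin (1992) and Rakhmanov (2007), and their work suggested the scale $k^2/n$. Our main tool is a bound for random nodes that loses no logarithmic factor (Lemma A.3).

Section 2 states the guarantee and the matching lower bound. Section 3 gives an example in which no choice of ridge succeeds, and Section 4 discusses the scope of the results. The Appendix contains the proofs.

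## 2. Independence screening with a small ridge

### 2.1 Some preliminaries

Let $I=[-1,1]$. We observe $n$ independent copies $(X^{(i)},Y^{(i)})$ of $(X_1,\dots,X_p,Y)\in I^{p+1}$. The law and $p\ge1$ may depend on $n$, and we assume throughout that $\log p=o(n)$. We write $\mathbb E_n$, $\mathrm{Var}_n$, $\mathrm{Cov}_n$ and $\mathrm{Corr}_n$ for empirical quantities.

Let $\mathcal H_\gamma$ be the reproducing kernel Hilbert space of $\exp\{-\gamma(x-x')^2\}$. The statistic of Liu, Lee and Zhao is the norm of the regularized empirical correlation operator. Equivalently,
$$
\hat\rho_r(\epsilon)=\sup\ \mathrm{Cov}_n\{f(X_r),g(Y)\},
$$
where $f\in\mathcal H_{\gamma_r}$ and $g\in\mathcal H_{\gamma_Y}$ satisfy
$$
\mathrm{Var}_nf(X_r)+\epsilon\|f\|_{\mathcal H_{\gamma_r}}^2\le1,\qquad \mathrm{Var}_ng(Y)+\epsilon\|g\|_{\mathcal H_{\gamma_Y}}^2\le1. \tag{1}
$$
It lies in $[0,1]$ and is nonincreasing in $\epsilon$.

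Let $\mathcal P_k$ be the space of polynomials of degree at most $k$, and put
$$
\tau_r(k)=\sup\big\{\mathrm{Cov}\{f(X_r),g(Y)\}: f,g\in\mathcal P_k,\ \mathrm{Var}f(X_r)\le1,\ \mathrm{Var}\,g(Y)\le1\big\}.
$$
Its empirical version is $\hat\tau_r(k)$. For a fixed law, $\tau_r(k)$ increases to the maximal correlation $\tau_r(\infty)$, because polynomials are dense in $L^2$.

### 2.2 The screening procedure and its tuning parameters

For a threshold $t\in(0,1)$, the selected set is $\hat{\mathcal M}=\{r:\hat\rho_r(\epsilon_n)\ge t\}$. We describe a deterministic ridge sequence $\epsilon_n\to0$ by the numbers $k_n\to\infty$ that solve
$$
k_n\log k_n=\log(1/\epsilon_n).
$$
The critical degree is
$$
k_*=k_*(n,p)=\begin{cases}(n^3/p)^{1/4},&p\le n,\\[2pt] (w\log w)^{1/2},\quad w=n/\log p,&p>n.\end{cases}
$$
Both expressions are asymptotic to $\sqrt n$ at $p=n$, and $k_*\to\infty$. The condition $k_n=o(k_*)$ is equivalent to $\log(1/\epsilon_n)=o(k_*\log k_*)$.

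### 2.3 Theoretical guarantees and a matching lower bound

We use two conditions, with constants $B\ge2$ and $\Gamma\ge1$ that do not depend on $n$.

* **(C1)** Each pair $(X_r,Y)$ has a density on $I^2$ bounded by $B$. All marginal densities take values in $[1/B,B]$ on $I$.
* **(C2)** The parameters $\gamma_1,\dots,\gamma_p,\gamma_Y$, which may be random, all lie in $[1/\Gamma,\Gamma]$ with probability tending to one.

Condition (C1) places no restriction on the dependence among predictors. Under (C1), the bandwidth rule of Liu, Lee and Zhao satisfies (C2). Indeed, each mean pairwise distance is at most $2$ and has expectation at least $1/(4B)$, so Hoeffding's inequality for U-statistics and a union bound apply.

**Theorem 2.1.** *Suppose (C1) and (C2) hold, $\epsilon_n\to0$ and $k_n=o(k_*)$. For each fixed $\eta\in(0,1)$, with probability tending to one,*
$$
\tau_r\{(1-\eta)k_n\}-\eta\ \le\ \hat\rho_r(\epsilon_n)\ \le\ \tau_r\{(1+\eta)k_n\}+\eta\qquad\text{for all }r\le p .
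$$

For one fixed pair satisfying (C1), the statistic therefore converges in probability to the maximal correlation whenever $\epsilon_n\to0$ and $\log(1/\epsilon_n)=o(n^{3/4}\log n)$. Taking $\eta=t/2$ gives sure screening together with control of false selections.

**Corollary 2.2.** *Under the assumptions of Theorem 2.1, let the active set $\mathcal M$ satisfy $\min_{r\in\mathcal M}\tau_r(k_n/2)\ge2t$ for a fixed $t\in(0,1)$. Then*
$$
\mathbb P\big[\mathcal M\subseteq\hat{\mathcal M}\subseteq\{r:\tau_r(\infty)\ge t/2\}\big]\to1 .
$$

The next theorem shows that this range of ridges cannot be enlarged. In its setting every population correlation, regularized or not, is zero.

**Theorem 2.3.** *Suppose (C1) and (C2) hold, $\epsilon_n\to0$, and $X_1,\dots,X_p,Y$ are mutually independent.*

*(a) If $k_n/k_*\to\infty$, then $\max_r\hat\rho_r(\epsilon_n)\to1$ in probability.*

*(b) $\max_r\hat\rho_r(\epsilon_n)\to0$ in probability if and only if $k_n=o(k_*)$.*

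The table lists the resulting orders.

| Number of predictors | Critical order of $\log(1/\epsilon_n)$ |
|---|---|
| $p\asymp n^a$, $0\le a\le1$ | $n^{(3-a)/4}\log n$ |
| $p\asymp n^a$, $a\ge1$ | $n^{1/2}\log n$ |
| $\log p\asymp n^{1-2\kappa}$, $0<\kappa<1/2$ | $n^{\kappa}(\log n)^{3/2}$ |

By comparison, the error bound of Liu, Lee and Zhao for $\log p=o(n^{1-2\kappa})$ is of order $\epsilon_n^{-3/2}n^{-\kappa}$. It vanishes only if $\epsilon_n\gg n^{-2\kappa/3}$.

## 3. An example

The critical degree is also the order of the finest oscillation that the procedure can select at a fixed threshold. For a positive integer $\ell=\ell_n$, let $(X_1,Y)$ have density
$$
\tfrac14\{1+\cos(\pi\ell x)\cos(\pi\ell y)\},\qquad (x,y)\in I^2 .
$$
Let $X_2,\dots,X_p$ be uniform on $I$, independent of each other and of $(X_1,Y)$. Then (C1) holds with $B=2$, the active set is $\{1\}$, and $\tau_1(\infty)=1/2$ for every $\ell$.

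**Theorem 3.1.** *In this model, suppose (C2) holds and $p\to\infty$.*

*(a) If $\ell=o(k_*)$, then some ridge sequence gives $\mathbb P(\hat{\mathcal M}=\{1\})\to1$ at the threshold $t=1/4$.*

*(b) If $\ell/k_*\to\infty$, then $\mathbb P(\hat{\mathcal M}=\{1\})\to0$ for every fixed $t\in(0,1)$ and every common ridge, even one chosen from the data.*

*(c) If the ridge is at least $n^{-A}$ for a fixed $A>0$, then $\hat\rho_1\to0$ in probability as soon as $\ell\gg\log n/\log\log n$.*

For example, when $p=n^2$, polynomially small ridges miss all frequencies beyond order $\log n/\log\log n$. Smaller ridges reach every frequency $o(\sqrt n)$, and no ridge goes beyond order $\sqrt n$.

## 4. Discussion

Under (C1) and (C2), we have found the exact range of ridges for which Gaussian KCCA screening is free of spurious correlation. The critical ridges are far below floating-point precision for large $n$. The proofs show, however, that the polynomial statistic $\hat\tau_r(k)$ has the same threshold $k_*$, and it needs no ridge.

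The theorems of Liu, Lee and Zhao cover arbitrary distributions, bounded kernels, vector responses and shrinking signals. Ours concern the Gaussian kernel, scalar variables satisfying (C1), and signals of constant size. Our lower bounds apply to this statistic, not to all screening procedures. Because the threshold is set by the endpoints of the support, unbounded variables and vector responses need a separate analysis. The limit law when $k_n\asymp k_*$ also remains open.

## Appendix A

Unless indicated otherwise, $c$ and $C$ are positive constants depending only on $B$ and $\Gamma$. "With high probability" means with probability tending to one. We work on the event in (C2).

### A.1 Some useful lemmas

We use three classical inequalities (Borwein and Erdélyi, 1995). Suprema of algebraic polynomials are taken over $I$.

* A trigonometric polynomial $F$ of degree $K$ satisfies $\|F'\|_\infty\le K\|F\|_\infty$ (Bernstein).
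* Every $h\in\mathcal P_K$ satisfies $\|h'\|_\infty\le K^2\|h\|_\infty$ (Markov).
* Every $h\in\mathcal P_K$ satisfies $|h(z)|\le(1+\sqrt2)^K\|h\|_\infty$ on the complex unit disc. Hence its coefficients are at most $3^K\|h\|_\infty$ in absolute value.

We also use the following case of the matrix Bernstein inequality (Tropp, 2012). For independent copies of $Z\in\mathbb R^d$ with $|Z|^2\le\Lambda$ and $\|\mathbb EZZ^\top\|\le5$,
$$
\mathbb P\{\|\mathbb E_nZZ^\top-\mathbb EZZ^\top\|\ge s\}\le2d\exp\{-ns^2/(11\Lambda)\},\qquad 0<s\le1. \tag{2}
$$

Let $T_N$ be the Chebyshev polynomial, and define
$$
q_N(u)=\frac{1-T_N(1-u)}{N^2u},\qquad u\in[0,2].
$$
This is a polynomial of degree $N-1$. At $u=1-\cos\theta$ it equals $\sin^2(N\theta/2)/\{N^2\sin^2(\theta/2)\}$. With $b=N^{-2}$,
$$
q_N(0)=1,\qquad 0\le q_N(u)\le\min(1,2b/u),\qquad |q_N'|\le\frac1{2b},\qquad q_N\ge\tfrac12\ \text{ on }[0,b]. \tag{3}
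$$
The derivative bound is Markov's polynomial inequality applied to $q_N-1/2$, and the last bound follows from it.

The first lemma passes between the Gaussian space and polynomials. This connection is well known; see Dommel and Pichler (2024) and Lin and Reimherr (2025) for related estimates.

**Lemma A.1.** *Fix $\eta\in(0,1)$ and let $\epsilon=k^{-k}$ with $k\to\infty$. The following hold uniformly over samples in $I^2$ and kernel parameters in $[1/\Gamma,\Gamma]$.*

*(a) $\hat\rho_r(\epsilon)\le\hat\tau_r\{(1+\eta)k\}+o(1)$.*

*(b) If nonzero $f,g\in\mathcal P_{(1-\eta)k}$ satisfy $\|f\|_\infty^2\le e^{5k}\mathrm{Var}_nf(X_r)$ and $\|g\|_\infty^2\le e^{5k}\mathrm{Var}_ng(Y)$, then $\hat\rho_r(\epsilon)\ge\mathrm{Corr}_n\{f(X_r),g(Y)\}-o(1)$.*

*Proof.* The functions $\{(2\gamma)^j/j!\}^{1/2}x^je^{-\gamma x^2}$, $j\ge0$, form an orthonormal basis of $\mathcal H_\gamma$ (Steinwart, Hush and Scovel, 2006).

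(a) Let $f$ satisfy (1), so that $\|f\|_{\mathcal H_\gamma}\le k^{k/2}$. By Cauchy–Schwarz in this basis, $f$ extends to an entire function with $|f(z)|\le k^{k/2}e^{2\Gamma|z|^2}$. Cauchy's estimate on $|z|=\sqrt j$ bounds its $j$th Taylor coefficient by $k^{k/2}e^{2\Gamma j}j^{-j/2}$. For large $k$, truncation at degree $(1+\eta)k$ therefore changes $f$ on $I$ by at most
$$
k^{k/2}\sum_{j>(1+\eta)k}\big(e^{2\Gamma}/\sqrt k\big)^j\le2e^{4\Gamma k}k^{-\eta k/2}=o(1).
$$
The same holds for $g$, so the empirical variances and covariance change by $o(1)$.

(b) Center and scale $f$ so that $\mathbb E_nf=0$ and $\mathbb E_nf^2=1$. Then $\|f\|_\infty\le2e^{5k/2}$. Let $Q$ be the Taylor polynomial of $e^{\gamma x^2}$ of degree $\lfloor\eta k/2\rfloor$, and put $\tilde f=e^{-\gamma x^2}Qf$. Since $e^{-\gamma x^2}Q\to1$ uniformly on $I$, we have $\mathbb E_n(\tilde f-f)^2=o(1)$.

The polynomial $Qf$ has degree at most $(1-\eta/2)k$ and coefficients $|a_j|\le e^{Ck}$. Hence
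$$
\epsilon\|\tilde f\|_{\mathcal H_\gamma}^2=k^{-k}\sum_j\frac{a_j^2\,j!}{(2\gamma)^j}\le e^{Ck}k^{-\eta k/2}=o(1).
$$
Treat $g$ in the same way. After rescaling by factors $1+o(1)$, the pair $\tilde f,\tilde g$ satisfies (1). ∎

**Lemma A.2.** *Let $K\ge1$ and $m\ge0$ be integers. If $h\in\mathcal P_K$ is divisible by $(1-x^2)^m$, then*
$$
\|h\|_\infty^2\le\frac{CK^2}{m+1}\int_Ih^2 .
$$

*Proof.* Let $F(\theta)=h(\cos\theta)$ and normalize $\|F\|_\infty=1$. By symmetry we may assume that $|F(\theta_0)|=1$ for some $\theta_0\in[0,\pi/2]$. If $m\ge1$, then $F$ vanishes to order $2m$ at $0$. Taylor's theorem and Bernstein's inequality give $1\le(K\theta_0)^{2m}/(2m)!$, so $\theta_0\ge2m/(eK)$. This bound is trivial for $m=0$.

Bernstein's inequality also gives $|F|\ge1/2$ on $[\theta_0,\theta_0+1/(2K)]$, where $\sin\theta\ge\theta/3$. Thus
$$
\int_Ih^2=\int_0^\pi F^2\sin\theta\,d\theta\ge\frac cK\Big(\theta_0+\frac1K\Big)\ge\frac{c(m+1)}{K^2}.\qquad∎
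$$

The *leverage* of a point $z_i$ among $z_1,\dots,z_n$, for a linear space of functions, is $\sup_h h(z_i)^2/\sum_jh(z_j)^2$. It is the $i$th diagonal entry of the orthogonal projection onto the vectors $(h(z_j))_{j\le n}$. The leverages therefore sum to at most the dimension of the space. Combining this fact with exchangeability is a standard device (see Mourtada, 2022). The next proof combines it with rotation invariance.

**Lemma A.3.** *Let $Z_1,\dots,Z_n$ be i.i.d. on $I$ with density at least $1/B$. For an integer $k\ge1$ and $x\in I$, put*
$$
D(x)=\frac nk\Big(\sqrt{1-x^2}+\frac1k\Big),\qquad \lambda(x)=\inf\Big\{\sum_jh(Z_j)^2:h\in\mathcal P_k,\ h(x)=1\Big\}.
$$
*Then $\mathbb P\{\lambda(x)\le cD(x)\}\le Ce^{-cD(x)}$.*

*Proof.* Write $x=\cos\theta_0$ with $\theta_0\in[0,\pi]$. Put $\Delta=\sin\theta_0$, $\delta=\Delta+1/k$ and $\alpha=1/1600$. The subset $G=\{\theta:|\sin\theta|<\alpha\delta\}$ of the circle has normalized measure at most $\alpha\delta$. Let $M=40k$, and let $t_1,\dots,t_M$ be independent and uniform on the circle.

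*Step 1: uniform points.* Add an independent uniform point $t_0$. Trigonometric polynomials of degree at most $2k$ form a space of dimension at most $5k$. By exchangeability, the leverage of $t_0$ has mean at most $5k/(M+1)\le1/8$. By rotation invariance, the same is true when $t_0$ is fixed at $\theta_0$. With probability at least $3/4$ this leverage is at most $1/2$, that is,
$$
F(\theta_0)^2\le\sum_{j=1}^MF(t_j)^2\qquad\text{for all }F\text{ of degree at most }2k. \tag{4}
$$

*Step 2: removing the points in $G$.* With probability at least $3/4$, the number $\nu$ of points $t_j$ in $G$ is at most $4M\alpha\delta=k\delta/10$. On this event we construct a trigonometric polynomial $U$ of degree at most $k$ that vanishes at these points and satisfies $U(\theta_0)=1$ and $|U|\le1$.

If $k\Delta\le1$, then $\nu=0$ and we take $U=1$. Otherwise $\delta\le2\Delta$ and $\nu\le k\Delta/5$. Each $t_j\in G$ then lies at a circular distance $d_j\in[\Delta/2,\pi]$ from $\theta_0$. Put $l_j=\lceil\pi/(2d_j)\rceil\le5/\Delta$. Since $l_jd_j\in[\pi/2,3\pi/2]$, we have $c_j:=\cos(l_jd_j)\le0$. Every factor of
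$$
U(\theta)=\prod_{j:\,t_j\in G}\frac{\cos\{l_j(\theta-\theta_0)\}-c_j}{1-c_j}
$$
is therefore bounded by one in absolute value. The degree of $U$ is at most $5\nu/\Delta\le k$, and $U$ has the required values.

Applying (4) to $FU$ shows that, with probability at least $1/2$,
$$
F(\theta_0)^2\le\sum_{j:\,t_j\notin G}F(t_j)^2\qquad\text{for all }F\text{ of degree at most }k. \tag{5}
$$
Given their number, the points outside $G$ are independent and uniform on $G^c$. Adding further points only increases the right side. Hence a block of $M$ independent uniform points of $G^c$ satisfies (5) with probability at least $1/2$.

*Step 3: many blocks.* The angles $\pm\arccos Z_j$, with independent fair signs, have density at least $\alpha\delta/(2B)$ on $G^c$. Their law is therefore a mixture that gives weight $s=\alpha\delta/B$ to the uniform law on $G^c$. Except with probability $e^{-ns/8}$, at least $ns/2$ points come from this component. They supply
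$$
L=\lfloor ns/(2M)\rfloor=\lfloor\alpha D(x)/(80B)\rfloor
$$
independent blocks. Except with probability $e^{-L/8}$, at least $L/4$ of these blocks satisfy (5). Summing (5) over them, with $F(\theta)=h(\cos\theta)$, gives $\lambda(x)\ge L/4$. This proves the lemma if $L\ge1$. If $L=0$, then $D(x)$ is bounded and it suffices to enlarge $C$. ∎

The next lemma controls observations that are extreme in both coordinates. It is the source of both formulas for $k_*$.

**Lemma A.4.** *Assume (C1). Let $k\to\infty$ be integers, and let $\mathcal E\subset I$ be deterministic sets of Lebesgue measure $|\mathcal E|$. Suppose that one of the following holds:*

*(i) $pk^4/n^3\to0$ and $pk|\mathcal E|^2\to0$;*

*(ii) $D_0:=n/k^2\to\infty$, $\log p=o(D_0\log k)$ and $k^3|\mathcal E|^2\to0$.*

*Then, in probability,*
$$
\max_r\ \sup_{f,g}\ \mathbb E_n\big[|f(X_r)g(Y)|\,\mathbf 1\{X_r\in\mathcal E,\,Y\in\mathcal E\}\big]\to0,
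$$
*where the supremum is over $f,g\in\mathcal P_k$ with $\mathbb E_nf(X_r)^2\le1$ and $\mathbb E_ng(Y)^2\le1$.*

*Proof.* Put $f_i=f(X_r^{(i)})/\sqrt n$ and $g_i=g(Y^{(i)})/\sqrt n$, and let $S_r=\{i:X_r^{(i)},Y^{(i)}\in\mathcal E\}$. We must bound $\sum_{i\in S_r}|f_ig_i|$.

Let $H^r$ and $H^Y$ be the projections associated with $\mathcal P_k$ and the samples of $X_r$ and $Y$. Then $H^Y_{ii}=1/\{1+\lambda(Y^{(i)})\}$, where $\lambda$ is computed from the other $n-1$ observations, and likewise for $H^r$. The substitution $x=\cos\theta$ gives
$$
\int_Ie^{-cD(x)}dx\le C(k/n)^2e^{-cn/k^2}. \tag{6}
$$
Fix $\beta>0$.

*Case (i).* Condition on $(X_r^{(i)},Y^{(i)})=(x,y)$. By Lemma A.3, the events $H^r_{ii}>\beta$ and $H^Y_{ii}>\beta$ have probabilities at most $C_\beta e^{-cD(x)}$ and $C_\beta e^{-cD(y)}$. Here $C_\beta$ is chosen so that the bounds are trivial when $cD\le1/\beta$. The probability that both occur is at most the geometric mean of these bounds. Integrating with (C1) and (6) gives
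$$
\mathbb P\{H^r_{ii}>\beta\text{ and }H^Y_{ii}>\beta\text{ for some }r,i\}\le C_\beta\,pn(k/n)^4\to0. \tag{7}
$$

Given the sample of $Y$, the variables $X_r^{(i)}$, $i\le n$, are independent with densities at most $B^2$. Since $\sum_{i,j}(H^Y_{ij})^2\le k+1$,
$$
\mathbb E\sum_r\ \sum_{i\ne j\in S_r}(H^Y_{ij})^2\le pB^4|\mathcal E|^2(k+1)\to0 .
$$
The same bound holds with $H^r$ in place of $H^Y$. So, with high probability, for every $r$ the off-diagonal parts of $H^r$ and $H^Y$ on $S_r\times S_r$ have Frobenius norm at most $\beta$.

Let $S'=\{i\in S_r:H^Y_{ii}\le\beta\}$. The vector $(g_i)$ lies in the range of $H^Y$ and has norm at most one, so
$$
\sum_{i\in S'}g_i^2\le\|H^Y_{S'S'}\|\le2\beta .
$$
Outside the event in (7), we have $H^r_{ii}\le\beta$ on $S_r\setminus S'$, and similarly $\sum_{S_r\setminus S'}f_i^2\le2\beta$. Cauchy–Schwarz gives $\sum_{S_r}|f_ig_i|\le2\sqrt{2\beta}$.

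*Case (ii).* Since $D(y)\ge D_0$, Lemma A.3 and (6) give
$$
\mathbb P\{\max_iH^Y_{ii}>C/D_0\}\le Cn(k/n)^2e^{-cD_0}\to0 .
$$
The size $|S_r|$ is binomial with mean at most $nB|\mathcal E|^2$. For large $n$, the Chernoff bound yields
$$
\mathbb P\{\max_r|S_r|\ge\beta D_0\}\le p\big(eBk^2|\mathcal E|^2/\beta\big)^{\beta D_0}\le pk^{-\beta D_0}\to0 .
$$
Outside these two events,
$$
\sum_{i\in S_r}|f_ig_i|\le\Big(\sum_{i\in S_r}H^Y_{ii}\Big)^{1/2}\le\sqrt{C\beta}.
$$
In both cases $\beta$ is arbitrary. ∎

The last lemma constructs a polynomial that singles out one observation.

**Lemma A.5.** *Let $N\ge1$ and $J\ge2$ be integers, and put $b=N^{-2}$. Fix $u_i\in[0,b]$. Let the other $u_j$, $j\le n$, be independent with densities at most $B$ on $[0,2]$. With probability at least $1-Cnb/J$, there is $f\in\mathcal P_{JN}$ with*
$$
f(u_i)=1,\qquad \sum_{j\ne i}f(u_j)^2\le J4^{-J},\qquad \sup_{[0,2]}|f|\le4^J .
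$$

*Proof.* Let $a=16b$ and $S=\{j\ne i:u_j\le a\}$. Put
$$
W=\sum_{j\in S}\log\frac{ea}{|u_i-u_j|}+\sum_{j:\,u_j>a}\Big(\frac a{u_j}\Big)^2 .
$$
All terms are nonnegative and $\mathbb EW\le5Bna$. Hence $W\le J/2$ with the stated probability. On this event, $|S|\le J/2$ and $\prod_{j\in S}a/|u_i-u_j|\le e^{J/2}\le2^J$. Define
$$
f(u)=\Big(\frac{q_N(u)}{q_N(u_i)}\Big)^J\prod_{j\in S}\frac{u-u_j}{u_i-u_j}.
$$
This polynomial has degree at most $JN$, equals one at $u_i$, and vanishes at $u_j$ for $j\in S$. By (3), $|f|\le4^J$ for $u\le a$. For $u>a$,
$$
|f(u)|\le\Big(\frac a{4u}\Big)^J\Big(\frac ua\Big)^{|S|}2^J\le2^{-J}\,\frac au .
$$
Therefore $\sum_{j\ne i}f(u_j)^2\le4^{-J}W$. ∎

### A.2 Proof of main theorems

To prove that a probability tends to one, it suffices to prove this along some further subsequence of each subsequence. We use this to separate cases.

**Proof of Theorem 2.1.** Let $k\to\infty$ be integers with $k=o(k_*)$. We first compare empirical and population correlations between polynomials.

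*Step 1: damping the endpoints.* Put
$$
m=\big\lfloor k^2\log(pk)\log k/n\big\rfloor .
$$
We may assume that $m=0$ for all $n$ or $m\ge1$ for all $n$. Likewise we may assume that $p\le n$ for all $n$ or $p>n$ for all $n$.

If $m=0$, set $R=1$ and $\mathcal E=\varnothing$. If $m\ge1$, set
$$
N=\Big\lfloor\frac k{m\log^2k}\Big\rfloor,\qquad R(x)=\big[1-q_N(2-2x^2)^{\lceil\log k\rceil}\big]^m,\qquad \mathcal E=\{x\in I:1-x^2\le4/N^2\}.
$$
Then $|\mathcal E|\le8/N^2$. We check that $N\to\infty$ and that Lemma A.4 applies.

* Suppose $p\le n$. Then $pk^4/n^3\to0$ and $m\le2k^2\log^2n/n$. Hence $N\ge\lfloor n/(2k\log^4n)\rfloor\to\infty$, and
$$pk|\mathcal E|^2\le C\,\frac{pk^4}{n^3}\cdot\frac{k\log^{16}n}{n}\to0 .$$
This is condition (i).
* Suppose $p>n$. The inequality $m\ge1$ gives $w\le2k^2\log k\le k^3$. So $k^2=o(w\log w)=o(w\log k)$, which says that $\log p=o(D_0\log k)$. Since $p>k$, this implies $D_0\to\infty$. It also implies $m\le\log^2k$ for large $n$. Hence $N\ge\lfloor k/\log^4k\rfloor$ and $k^3|\mathcal E|^2\to0$. This is condition (ii).

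By (3), $0\le R\le1$ on $I$, and $R$ is divisible by $(1-x^2)^m$. Its degree is at most $2Nm\lceil\log k\rceil=o(k)$. Outside $\mathcal E$ we have $q_N(2-2x^2)\le1/4$, so $1-R\le m4^{-\log k}\le k^{1-\log4}$. In all cases, therefore, $|\mathcal E|\to0$ and
$$
0\le1-R\le\mathbf 1_{\mathcal E}+o(1)\qquad\text{uniformly on }I. \tag{8}
$$

*Step 2: concentration for damped polynomials.* Let $V=R\,\mathcal P_k$ and $K=k+\deg R=(1+o(1))k$. Let $\phi_r$ and $\psi$ be vectors listing orthonormal bases of $V$ in $L^2(\mathbb P_{X_r})$ and $L^2(\mathbb P_Y)$. Put
$$
Z_r=\big(1,\ \phi_r(X_r),\ \psi(Y),\ \phi_r(X_r)\mathbf 1_{\mathcal E}(Y),\ \psi(Y)\mathbf 1_{\mathcal E}(X_r)\big).
$$
Each of the five blocks has second moment matrix at most the identity, so $\|\mathbb EZ_rZ_r^\top\|\le5$. Lemma A.2 and (C1) give
$$
|Z_r|^2\le\frac{CK^2}{m+1}\le\frac{Cn}{\log(pk)\log k}.
$$
Apply (2) with $s=(\log k)^{-1/4}$ and take a union bound. With high probability,
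$$
\max_r\|\mathbb E_nZ_rZ_r^\top-\mathbb EZ_rZ_r^\top\|\le(\log k)^{-1/4}. \tag{9}
$$
We work on this event. The error terms below are uniform in $r$, $f$ and $g$. We write $f_R=fR$ and $g_R=gR$, evaluated at $X_r$ and $Y$ respectively.

*Step 3: the upper bound.* Let $f,g\in\mathcal P_k$ have empirical mean zero and empirical second moment at most one. Then $\mathbb E_nf_R^2\le1$, so (9) gives $\mathbb Ef_R^2\le1+o(1)$. By (9) and (C1),
$$
\mathbb E_n[f_R^2\mathbf 1_{\mathcal E}(Y)]\le B^2|\mathcal E|\,\mathbb Ef_R^2+o(1)=o(1).
$$
The symmetric statements hold for $g_R$. Now expand
$$
fg=f_Rg_R+f_R(g-g_R)+(f-f_R)g_R+(f-f_R)(g-g_R).
$$
By (8) and Cauchy–Schwarz, the two middle terms have empirical mean $o(1)$. By (8) and Lemma A.4, the last term has empirical mean $o_P(1)$; it vanishes if $m=0$. Moreover,
$$
|\mathbb E_ng_R|=|\mathbb E_n(g_R-g)|\le\{\mathbb E_n\mathbf 1_{\mathcal E}(Y)\}^{1/2}+o(1)=o_P(1).
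$$
Using (9) again, we get $\mathbb Eg_R=o_P(1)$ and $\mathbb E_nfg=\mathrm{Cov}(f_R,g_R)+o_P(1)$. Hence, uniformly in $r$,
$$
\hat\tau_r(k)\le\tau_r(K)+o_P(1).
$$
Take $k=\lfloor(1+\eta/2)k_n\rfloor$, so that $K\le(1+\eta)k_n$ for large $n$. Lemma A.1(a) gives the upper bound of the theorem.

*Step 4: the lower bound.* Now take $k=\lfloor(1-\eta)k_n\rfloor$. If $\tau_r(k)\le\eta$, there is nothing to prove. Otherwise choose $f,g\in\mathcal P_k$ with population mean zero, variance one, and $\mathbb Efg=\tau_r(k)$.

By (8) and Cauchy–Schwarz, $\int_I|f-f_R|$ and $\int_I|g-g_R|$ are $o(1)$. Since the joint density is bounded,
$$
|\mathbb Efg-\mathbb Ef_Rg_R|\le B\int_I|f-f_R|\int_I|g|+B\int_I|f|\int_I|g-g_R|=o(1).
$$
Likewise $\mathbb Ef_R$ and $\mathbb Eg_R$ are $o(1)$. By (9), $\mathrm{Cov}_n(f_R,g_R)\ge\tau_r(k)-o(1)$, and both empirical variances are at most $1+o(1)$. Both variances are then at least $\eta^2/2$ for large $n$.

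Lemma A.2 with $m=0$ bounds $\|f\|_\infty$ and $\|g\|_\infty$, and hence $\|f_R\|_\infty$ and $\|g_R\|_\infty$, by $Ck$. Since $K\le(1-\eta/2)k_n$ for large $n$, Lemma A.1(b) gives $\hat\rho_r(\epsilon_n)\ge\tau_r(k)-o(1)$. ∎

**Proof of Theorem 2.3.** Put $u_{ri}=1-X_r^{(i)}$ and $v_i=1-Y^{(i)}$. For an integer $N\to\infty$ to be chosen, write $b=N^{-2}$ and $q=q_N$. By monotonicity in the ridge, we may decrease $k_n$ when proving a lower bound.

*Counting shared extreme observations.* Let $p'=\min(p,n)$. Suppose that $k_n/\sqrt n$ is bounded below, and let $J\to\infty$ satisfy $JN\le k_n/2$. Let $\xi$ count the pairs $(r,i)$ with $r\le p'$, $u_{ri}\le b$ and $v_i\le b$. Let $\xi'$ count those among them for which the conclusion of Lemma A.5 fails at index $i$, in the sample of $X_r$ or in that of $Y$. Independence and Lemma A.5 give
$$
\mu:=\mathbb E\xi\asymp p'nb^2,\qquad \mathrm{Var}\,\xi\le\mu(1+Bp'b)\le\mu+\frac{C\mu^2}{nb},\qquad \mathbb E\xi'\le\frac{C\mu nb}{J}. \tag{10}
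$$

If $\xi>\xi'$, then for some $r$ there are polynomials $f$ of $X_r$ and $g$ of $Y$ whose vectors of values both lie within Euclidean distance $o(1)$ of the same coordinate vector. Their empirical correlation is $1-o(1)$, and their empirical variances are $(1+o(1))/n$. Their degrees are at most $k_n/2$ and their suprema at most $4^J$. So Lemma A.1(b) applies, and
$$
\xi>\xi'\quad\Longrightarrow\quad\max_r\hat\rho_r(\epsilon_n)\ge1-o(1). \tag{11}
$$

*Part (a) when $\log p=O(\log n)$.* Here $k_*\asymp(n^3/p')^{1/4}$. We may assume that $k_n=\omega(n^3/p')^{1/4}$ with $\omega\to\infty$ and $\omega\le\log n$. Take
$$
N=\lceil(np')^{1/4}\omega^{-1/2}\rceil,\qquad J=\lfloor k_n/(2N)\rfloor .
$$
Then
$$
\mu\asymp\omega^2,\qquad nb\asymp\omega\sqrt{n/p'},\qquad J\asymp\omega^{3/2}\sqrt{n/p'} .
$$
By (10), $\xi/\mu\to1$ and $\xi'/\mu\to0$ in probability. Now apply (11).

*Part (a) when $\log p/\log n\to\infty$.* Here $n/k_*^2=\log p/\log w\to\infty$. Let $\omega\to\infty$ so slowly that $\omega\le\log k_*$ and that $N=\lceil\omega k_*\rceil$ satisfies $N\le k_n/2$ and $nb\to\infty$.

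Let $T=\{i:v_i\le\omega b\}$. By (3),
$$
\mathbb E[q(v_i)^2\mathbf 1\{v_i>\omega b\}]\le4Bb/\omega,\qquad \mathbb Eq(v_i)\le Cb\log N=o(\sqrt b).
$$
With high probability, at least $nb/(2B)$ of the $v_i$ lie in $[0,b]$, where $q\ge1/2$. It follows that, with high probability,
$$
|T|\le2B\omega nb,\qquad \sum_{i\notin T}q(v_i)^2\le\frac{nb}{\sqrt\omega},\qquad \mathrm{Var}_n\,q(1-Y)\ge cb .
$$
Condition on such a sample of $Y$. Call predictor $r$ *matched* if:

1. $|u_{ri}-v_i|\le b/\omega$ for all $i\in T$;
2. $u_{ri}>\omega b$ for all $i\notin T$;
3. $\sum_{i\notin T}q(u_{ri})^2\le nb/\sqrt\omega$.

Given the first two requirements, the sum in the third has mean at most $8Bnb/\omega$. So for large $n$ the third holds with conditional probability at least $1/2$. Each predictor is therefore matched, independently of the others, with probability at least
$$
\frac12\Big(\frac b{B\omega}\Big)^{|T|}(1-B\omega b)^n\ge\exp(-C\omega nb\log w)\ge p^{-C/\omega}.
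$$
The last step uses $b\le1/(\omega^2w\log w)$. Hence some predictor is matched with high probability.

For a matched predictor, (3) gives
$$
\sum_i\{q(u_{ri})-q(v_i)\}^2\le\frac{|T|}{\omega^2}+\frac{4nb}{\sqrt\omega}=o(nb).
$$
Thus $\mathrm{Corr}_n\{q(1-X_r),q(1-Y)\}=1-o(1)$, and both empirical variances are at least $cb$. Lemma A.1(b) completes the proof of (a).

*Part (b).* Sufficiency follows from Theorem 2.1, because $\tau_r\equiv0$. For necessity, pass to a subsequence on which $k_n\ge c_0k_*$ for some $c_0>0$. From here on, constants may also depend on this subsequence. We show that $\max_r\hat\rho_r$ exceeds a positive constant with probability bounded away from zero. Along a further subsequence, one of the following holds:

* (I) $p/n\to0$;
* (II) $p\ge cn$ and $\log p=O(\log n)$;
* (III) $\log p/\log n\to\infty$.

In case (I), take $N=\lceil A(np)^{1/4}\rceil$ and $J=\lfloor c_0k_*/(2N)\rfloor$, where $A$ is a large constant. Then $nb\to\infty$ and $J\to\infty$. Also $\mu\asymp A^{-4}$ and $nb/J\le C/A$, with constants independent of $A$. Choose $A$ so that $\mu\le1$ and $\mathbb E\xi'\le\mu/6$. By (10), for large $n$,
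$$
\mathbb P(\xi\ge1)\ge\mu^2/\mathbb E\xi^2\ge\mu/3 .
$$
Hence $\mathbb P(\xi>\xi')\ge\mu/6$, and (11) applies.

In cases (II) and (III), $k_*=O(\sqrt n)$. Take $N=\lfloor c_1k_*\rfloor$, with $c_1\le c_0/2$ so small that $nb\ge32B$. By the inequalities of Chebyshev and Markov, the following hold together with probability at least $1/2$:
$$
\#\{i:v_i\le b\}\ge\frac{nb}{2B},\qquad \sum_iq(v_i)^2\le Cnb,\qquad \sum_iq(v_i)\le Cnb\log N .
$$
Condition on such a sample, and fix $j$ indices with $v_i\le b$, where $j$ is chosen as follows.

* In case (II), $nb\asymp1$, and we take $j=1$.
* In case (III), $nb\to\infty$ and $nb\log(B/b)\le C\log p$. We take $j=\lceil c_2nb\rceil$, with $c_2\le1/(4B)$ so small that $(b/B)^j\ge p^{-1/2}$.

In both cases $j\asymp nb$ and $p(b/B)^j\ge c$.

With probability at least $\frac12(b/B)^j$, a given predictor has $u_{ri}\le b$ at all $j$ chosen indices and satisfies $\sum_iq(u_{ri})^2\le Cnb$. By independence, some predictor does so with probability bounded away from zero. For that predictor, nonnegativity of $q$ gives
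$$
\mathrm{Cov}_n\{q(1-X_r),q(1-Y)\}\ge\frac j{4n}-Cb^{3/2}\log N\ge cb .
$$
Both empirical variances are at most $Cb$, and hence both are at least $cb$. Lemma A.1(b) gives $\hat\rho_r(\epsilon_n)\ge c$ for large $n$. ∎

**Proof of Theorem 3.1.** Let $e_\ell(x)=\cos(\pi\ell x)$, which has integral zero and norm one in $L^2(I)$. In this model,
$$
\mathrm{Cov}\{f(X_1),g(Y)\}=\frac14\int_Ife_\ell\int_Ige_\ell .
$$
Hence $\tau_1(k)=\frac12\|\Pi_ke_\ell\|_{L^2(I)}^2$, where $\Pi_k$ is the orthogonal projection onto $\mathcal P_k$.

If $k/\ell\to\infty$, Taylor's theorem gives $\tau_1(k)\to1/2$.

If $k\ge1$ and $k/\ell\to0$, then $\tau_1(k)\to0$. To see this, let $h\in\mathcal P_k$ with $\int_Ih^2=1$. Expansion in Legendre polynomials gives $\int_I(1-x^2)h'^2\le k(k+1)$. Fix $\beta>0$ and a smooth function $0\le\chi\le1$, compactly supported in $(-1,1)$, with $\int_I(1-\chi)^2\le\beta^2$. Integration by parts gives $|\int_Ih\chi e_\ell|\le C_\beta k/\ell$, and Cauchy–Schwarz gives $|\int_Ih(1-\chi)e_\ell|\le\beta$. Since $\beta$ is arbitrary, the claim follows.

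(a) Take $k_n=\sqrt{\ell k_*}$, so that $\ell\ll k_n\ll k_*$. Theorem 2.1 gives $\hat\rho_1\to1/2$ and $\max_{r\ge2}\hat\rho_r\to0$ in probability.

(b) Since $p\to\infty$, we have $k_*=o(n^{3/4})$. Choose $k'$ with $k_*\ll k'\ll\min(\ell,n^{3/4})$, and put $\epsilon'=(k')^{-k'}$. Theorem 2.1, applied to $X_1$ alone, gives $\hat\rho_1(\epsilon')\to0$. Since $k_*(n,p-1)\asymp k_*(n,p)$, Theorem 2.3(a) gives $\max_{r\ge2}\hat\rho_r(\epsilon')\to1$.

By monotonicity, with high probability every ridge $\epsilon\ge\epsilon'$ omits predictor $1$, and every ridge $\epsilon\le\epsilon'$ selects an inactive predictor. This event does not depend on how the ridge is chosen.

(c) The ridge $n^{-A}$ corresponds to $k_n\sim A\log n/\log\log n=o(\ell)$. Apply Theorem 2.1 to $X_1$ alone and use monotonicity. ∎
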